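# Memoryless Pareto Curves of Markov Decision Processes with Multiple Long-run Average Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the trade-offs that randomized memoryless strategies achieve in a Markov decision process (MDP) $G$ with $k$ long-run average objectives and rewards in $[0,1]$. These trade-offs need not form a convex set, and the known general algorithms take exponential time. We show that the memoryless Pareto curve can be approximated within additive error $\varepsilon$ in deterministic time $(|G|+N)^{O(\varepsilon^{-3}\log 2k)}$, where $N$ is the number of sets of states that form end components. For fixed $k$ this is a polynomial-time approximation scheme whenever $N$ is polynomial, for example when the maximal end components have logarithmic size. We also show that all three parameters matter. Without a bound on $N$, approximation is NP-hard for two objectives and every fixed $\varepsilon<1/2$. Under the exponential time hypothesis, the exponent must grow polynomially with $1/\varepsilon$ and almost linearly with $\log k$.

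## 1 Introduction

A Markov decision process (MDP) describes a system whose evolution depends both on a controller and on chance. For a system that runs indefinitely, quantities such as throughput and power are measured by long-run averages. These quantities usually conflict, and a designer wants to see the whole range of compromises, the *Pareto curve*. The designer also wants simple controllers. The simplest are the *memoryless* strategies, which assign one distribution over actions to each state.

Chatterjee [6] pursued both aims together. He described the values of memoryless strategies by one linear program for each choice of supports. This gives an exponential-time approximation of their Pareto curve and an NP algorithm for realizability, and he asked whether polynomial time is possible for general MDPs. He also claimed that memoryless strategies approximate all strategies. Brázdil et al. [4] refuted this claim, and gave polynomial-time algorithms for strategies with one bit of randomly updated memory. Their algorithms do not address the memoryless question.

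The difficulty is that a memoryless strategy cannot both stay in a set of states and pass through it. Each recurrent class blocks every route that meets it. Thus one has to select a family of recurrent classes, and there are exponentially many families even if every end component is a single state.

**Our results.** Let $G$ be an MDP with $k$ reward functions taking values in $[0,1]$.

1. Given a list $\mathcal R$ of end components, we approximate within additive error $\varepsilon$ all value vectors of the memoryless strategies whose reachable recurrent classes belong to $\mathcal R$. The algorithm outputs strategies of the same kind and takes time $(|G|+|\mathcal R|)^{O(\varepsilon^{-3}\log 2k)}$ (Theorem 3). No assumption is made on transition probabilities or mixing times.
2. Listing all end components gives the whole memoryless Pareto curve. For fixed $k$ we obtain a polynomial-time approximation scheme when each maximal end component has logarithmic size, is irreducible, or is a birth-death process. We also obtain one for multi-objective stopping of Markov chains by stopping sets (Corollaries 1 and 2).
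3. For general MDPs, approximating the memoryless Pareto curve is NP-hard for two objectives, within any fixed additive error below $1/2$ and within any factor. So the question of [6] has a negative answer for memoryless strategies unless P = NP. Under the exponential time hypothesis (ETH), the exponent in item 1 cannot be made $o(\varepsilon^{-1/3})$ for $k=2$, nor $O((\log k)^{1-c})$ with $c>0$ for a small constant $\varepsilon$ (Theorems 4 and 5).

The main new step is a structure theorem for all MDPs (Theorem 2). At a cost of $\varepsilon$ in the value, the recurrent classes can be thinned out so that $O(\varepsilon^{-3}\log 2k)$ of them are "heavy" and the others are scattered. Scattered means that, whatever strategy is played, the classes it meets before a heavy one have small expected total weight. Once the heavy classes are fixed, this is a convex condition, and it makes a linear relaxation safe to round.

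The closest works are [6] and [4]. Linear programs for unrestricted strategies go back to Hordijk and Kallenberg [14]. Memoryless strategies are computed by mixed-integer programming in [5]. Atia et al. [3] compute them by linear programming for subclasses whose recurrent states lie in terminal components of the MDP, where no route to another component can be blocked. Pure memoryless strategies are treated by mixed-integer programming in [8]. McMahan [17] gives approximation schemes for pure finite-horizon strategies, which use memory.

We borrow several tools: the end-component quotient [1], sparse approximation of convex combinations [2], and the method of conditional expectations [19]. Guessing the heavy parts of a solution and rounding the rest is familiar from knapsack problems [13]. Example 1 shows why this alone fails here.

## 2 MDPs, End Components and Memoryless Pareto Curves

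**Markov decision processes.** An MDP $G$ has a finite set $S$ of $n$ states, an initial state $s_0$, and a finite non-empty set $A(s)$ of actions at each state $s$. Each pair $(s,a)$ has a distribution $p(s,a)$ over successors and a reward vector $r(s,a)\in[0,1]^k$. All numbers are rational, and $|G|$ is the length of the binary encoding.

**Strategies and values.** A strategy chooses a distribution over actions after each history of states and actions. It is *memoryless* if the choice depends only on the current state. A memoryless strategy $\sigma$ induces a finite Markov chain $G_\sigma$, and its value vector is

$$Val^\sigma=\lim_{T\to\infty}\frac1T\sum_{t<T}\mathbb E^\sigma_{s_0}[r(s_t,a_t)].$$

The limit exists, so the lim inf and lim sup objectives of [6] agree on memoryless strategies.

**End components.** For $R\subseteq S$, let $A_R(s)$ be the set of actions at $s$ whose successors all lie in $R$. A non-empty set $R$ is an *end component* if $A_R(s)\ne\emptyset$ for all $s\in R$ and these actions make $R$ strongly connected. We write $N$ for the number of end components, counted as sets of states.

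We use the following standard facts [1]. Every recurrent class of $G_\sigma$ is an end component. Inside an end component, any state can be reached almost surely without leaving the component. The maximal end components inside a given set of states are pairwise disjoint and computable in polynomial time.

For a family $\mathcal R$ of end components, $\Sigma^M(\mathcal R)$ is the set of memoryless strategies $\sigma$ such that every recurrent class of $G_\sigma$ reachable from $s_0$ belongs to $\mathcal R$.

**Frequencies.** A *circulation* on an end component $R$ is a vector $x\ge0$, indexed by the pairs $(s,a)$ with $s\in R$ and $a\in A_R(s)$, such that

$$\sum_a x_{ta}=\sum_{s,a}x_{sa}\,p(s,a)(t)\qquad(t\in R).$$

Its *mass* is $\sum x_{sa}$, and we write $r\cdot x=\sum x_{sa}r(s,a)$. Let $B_R\subseteq[0,1]^k$ be the set of vectors $r\cdot x$ for circulations $x$ of mass 1. The next lemma is the usual frequency argument, as in [6, Lemma 4].

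**Lemma 1.** *If $R$ is a recurrent class of $G_\sigma$, then its long-run average reward belongs to $B_R$. Conversely, given a rational circulation $x$ of mass 1 on $R$ and a rational $\eta\in(0,1)$, one can compute in polynomial time a memoryless strategy on $R$ that makes $R$ a recurrent class with average reward within $\eta$ of $r\cdot x$ in every coordinate.*

*Proof.* The stationary state-action frequencies of a recurrent class form a circulation of mass 1. For the converse, let $x^u$ be the frequencies of the uniform strategy on $A_R$, and put $x'=(1-\eta)x+\eta x^u$. Play actions in proportion to $x'$. All entries of $x'$ are positive, so the chain on $R$ is irreducible and has frequencies $x'$. ∎

**Entrance distributions.** Let $\mathcal F$ be a family of pairwise disjoint sets of states. We write $z\in Z(\mathcal F)$ if some strategy reaches $\bigcup\mathcal F$ from $s_0$ almost surely, and the first member it enters is $R$ with probability $z_R$, for each $R\in\mathcal F$.

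**Theorem 1 (Multiple reachability [11]).** *Every $z\in Z(\mathcal F)$ is achieved by a memoryless strategy. If $z$ is rational, such a strategy can be computed in polynomial time.*

**Pareto curves.** Let $\Sigma$ be a set of memoryless strategies. A finite set $P\subseteq\Sigma$ is an *$\varepsilon$-approximate Pareto curve* of $\Sigma$ if for every $\sigma\in\Sigma$ there is $\sigma'\in P$ with $Val^{\sigma'}\ge Val^\sigma-\varepsilon$ in every coordinate. It is an *$\varepsilon$-cover* if we can even ensure $\|Val^{\sigma'}-Val^\sigma\|_\infty\le\varepsilon$. The error is additive, whereas [6] uses a factor $1+\varepsilon$. An additive scheme gives a multiplicative one when the rewards are bounded below by a positive constant.

**A smooth norm.** Put $q=\max(2,\lceil\log_2k\rceil)$, $\kappa=4q$ and $\varphi(v)=\|v\|_q^2$ for $v\in\mathbb R^k$. Then $\|v\|_\infty\le\|v\|_q\le2\|v\|_\infty$. It is known that $\varphi(v+d)\le\varphi(v)+\langle\nabla\varphi(v),d\rangle+(q-1)\varphi(d)$; see [10]. This and Hölder's inequality give

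$$\varphi(v+d)\le\varphi(v)+\langle\nabla\varphi(v),d\rangle+\kappa\|d\|_\infty^2,\qquad
|\langle\nabla\varphi(v),d\rangle|\le4\|v\|_q\|d\|_\infty. \tag{1}$$

We assume without loss of generality that $1/\varepsilon$ is a positive integer, and fix

$$\lambda=\frac{96\kappa}{\varepsilon},\qquad \gamma=\frac{\varepsilon^2}{128\lambda},\qquad \delta=\frac{2\varepsilon}{\lambda}=\frac{\varepsilon^2}{48\kappa}.$$

Thus $1/\gamma=O(\varepsilon^{-3}\log2k)$.

## 3 All but a Few Recurrent Classes Can Be Scattered

We begin with two examples that explain the structure we need.

*Example 1.* Take states $u_1,\dots,u_m$ with reward $(1,0)$, followed by an absorbing state with reward $(0,1)$. At each $u_i$ the controller may stay or advance. The initial state is $u_1$. A memoryless strategy that stays with probability 1 at some $u_i$ has value $(1,0)$, and every other one has value $(0,1)$. For $m=1$ this is the phenomenon found in [4].

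A flow relaxation can absorb mass $1/(2m)$ at each $u_i$ and obtain $(\frac12,\frac12)$. Hence a fractional solution may be impossible to round even if every class has tiny mass. ∎

*Example 2.* In the same MDP, let $m$ be even and start at a uniformly chosen $u_i$. Staying exactly at $u_1,\dots,u_{m/2}$ is memoryless and has value $(\frac12,\frac12)$. So true solutions can also have many tiny classes along one route. Here, however, staying only at $u_{m/2}$ gives the same value. ∎

We show that such a consolidation is always possible, up to a small error.

**Preprocessing.** Fix a family $\mathcal R$ of end components. Delete the states from which $\bigcup\mathcal R$ cannot be reached almost surely, and the actions that may lead to them. This takes polynomial time and affects neither the members of $\mathcal R$ nor the values of $\Sigma^M(\mathcal R)$. If $s_0$ is deleted, then $\Sigma^M(\mathcal R)$ is empty. So we assume that $\bigcup\mathcal R$ is reachable from every state.

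**Plans.** A *plan* consists of

- a family $\mathcal F\subseteq\mathcal R$ of pairwise disjoint sets whose union is reachable from every state;
- a distribution $z\in Z(\mathcal F)$;
- a vector $b_R\in B_R$ for each $R\in\mathcal F$.

Its value is $\sum_R z_Rb_R$. A member $R$ is *heavy* if $z_R\ge\gamma$, and *light* otherwise. There are at most $1/\gamma$ heavy members.

**Lemma 2.** *For every $\sigma\in\Sigma^M(\mathcal R)$ there is a plan with value $Val^\sigma$.*

*Proof.* Take the reachable recurrent classes of $G_\sigma$, with their absorption probabilities and average rewards. Let $D$ be the set of states from which none of these classes is reachable in $G$. No action leaves $D$, and $\sigma$ never visits $D$. Add a maximal pairwise disjoint family of members of $\mathcal R$ contained in $D$, with mass 0 and arbitrary vectors $b_R\in B_R$.

Every state of $D$ can reach some $R\in\mathcal R$. This $R$ lies in $D$, so it meets an added member, which is therefore reachable too. ∎

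**Openings.** Let $R$ be a light member of a plan, and let $s\in R$. Suppose that some strategy started at $s$ reaches $\bigcup(\mathcal F\setminus\{R\})$ almost surely, and let $\mu$ be the distribution of the member it enters first. The corresponding *opening* removes $R$ from $\mathcal F$ and replaces every other $z_{R'}$ by $z_{R'}+z_R\,\mu(R')$.

The result is a plan. To achieve the new distribution, follow the old strategy; if it enters $R$ first, walk inside $R$ to $s$ and continue with the given strategy. The remaining members are reachable from $R$, and hence from every state.

**Theorem 2 (Structure).** *For every $\sigma\in\Sigma^M(\mathcal R)$ there is a plan $(\mathcal F,z,b)$ whose value is within $\varepsilon/8$ of $Val^\sigma$ in every coordinate, and which has the following property. If $\mathcal H$ is its set of heavy members, then for every strategy $\pi$,*

$$\sum_{R\in\mathcal F\setminus\mathcal H}z_R\cdot\Pr\nolimits^\pi_{s_0}\big(R\text{ is visited before }\textstyle\bigcup\mathcal H\big)\le\delta. \tag{2}$$

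The strategy $\pi$ in (2) is unrelated to the plan, and may pass freely through light members.

*Proof.* Let $\psi(t)=t^2$ for $0\le t\le\gamma$ and $\psi(t)=2\gamma t-\gamma^2$ for $t\ge\gamma$. This function is convex, with $\psi'(t)=2\min(t,\gamma)$ and $\psi(t)\le2\gamma t$. For a plan, define

$$e=\sum_Rz_Rb_R-Val^\sigma,\qquad \Phi=\varphi(e)-\lambda\sum_R\psi(z_R).$$

Start from the plan of Lemma 2, for which $\Phi\le0$. As long as some opening does not increase $\Phi$, perform one. Each opening removes a member, so the process ends. We show that the final plan has the required properties.

*The value.* Since $\Phi\le0$, we have $\varphi(e)\le2\lambda\gamma=\varepsilon^2/64$. Hence $\|e\|_\infty\le\|e\|_q\le\varepsilon/8$.

*A potential on the members.* For $R\in\mathcal F$ put

$$g(R)=\langle\nabla\varphi(e),b_R\rangle-\lambda\psi'(z_R).$$

By (1), any two values of $g$ differ by at most $\varepsilon/2+\varepsilon^2/64$.

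Consider an opening of a member $R$ of the final plan, with distribution $\mu$. It adds $z_R(\sum_{R'}\mu(R')b_{R'}-b_R)$ to $e$, a vector of maximum norm at most $z_R$. By convexity, and since $\psi'(z_R)=2z_R$, it changes $\sum_{R'}\psi(z_{R'})$ by at least

$$-z_R^2+z_R\sum_{R'}\mu(R')\psi'(z_{R'})
=z_R^2+z_R\Big(\sum_{R'}\mu(R')\psi'(z_{R'})-\psi'(z_R)\Big).$$

By (1), the change of $\Phi$ is therefore at most

$$z_R\Big(\sum_{R'}\mu(R')g(R')-g(R)\Big)-(\lambda-\kappa)z_R^2 .$$

The change is positive because the process has ended. So $z_R>0$, and since $\lambda\ge2\kappa$, every opening satisfies

$$\sum_{R'}\mu(R')g(R')-g(R)\ \ge\ \frac\lambda2\,z_R. \tag{3}$$

*Summing along a play.* Fix $\pi$ and an integer $T$. Consider the strategy that follows $\pi$ for $T$ steps and then plays uniformly at random. After any history, it almost surely reaches every set that is reachable from all states.

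Let $R_1$ be the first member of $\mathcal F$ visited, and let $R_{i+1}$ be the next member visited that differs from $R_i$. Let $L$ be the first index such that $R_L$ is entered after time $T$, or is heavy, or cannot reach another member.

If $i<L$, then $\bigcup(\mathcal F\setminus\{R_i\})$ is reachable from every state. So $R_{i+1}$ exists almost surely. Given the history up to the entrance into $R_i$, its conditional distribution defines an opening of $R_i$. As $L\le T+2$, we may sum (3) and obtain

$$\frac\lambda2\,\mathbb E\sum_{i<L}z_{R_i}\ \le\ \mathbb E\,[g(R_L)-g(R_1)]\ \le\ \frac\varepsilon2+\frac{\varepsilon^2}{64}.$$

Every light member visited by time $T$ and before $\bigcup\mathcal H$ occurs among $R_1,\dots,R_L$. If $R_L$ is light, its mass is below $\gamma$. So the expected total mass of these light members is at most

$$\frac2\lambda\Big(\frac\varepsilon2+\frac{\varepsilon^2}{64}\Big)+\gamma\le\frac{2\varepsilon}\lambda=\delta.$$

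Letting $T\to\infty$ gives (2). ∎

## 4 Approximating the Pareto Curve

The algorithm enumerates the heavy family $\mathcal H$ and a target vector $w$. For each pair it finds a scattered solution of a linear relaxation and rounds it. Until Theorem 3, we fix a pairwise disjoint family $\mathcal H\subseteq\mathcal R$ and a rational vector $w\in[0,1]^k$.

### 4.1 A linear program with cuts

**The quotient.** We partition $S$ into *nodes* of three kinds: the members of $\mathcal H$, the maximal end components inside $S\setminus\bigcup\mathcal H$, and the remaining single states. Nodes of the last two kinds are called *free*.

A *move* at a free node $C$ is a pair $(s,a)$ with $s\in C$ and $a\in A(s)\setminus A_C(s)$. A *stop* at a free node $C$ is a member $R\in\mathcal R$ with $R\subseteq C$. A node in $\mathcal H$ has no moves, and its only stop is itself. Every member of $\mathcal R$ that is disjoint from $\bigcup\mathcal H$ is a stop at exactly one free node.

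The *quotient* is the MDP on nodes in which one plays moves until one selects a stop. Its moves form no end component, since that would contradict the maximality of the end components used as nodes. Hence the expected number of moves is finite under every strategy.

**Linear constraints.** We use variables $y_{sa}\ge0$ for the moves and $z_R\ge0$ for the stops, and a vector of variables $x^R$ for each stop. For a node $C$, write $z(C)$ for the sum of $z_R$ over the stops at $C$. The constraints are

$$
\begin{aligned}
(i)\quad& z(C)+\sum_{(s,a)\text{ move at }C}y_{sa}=\mathbf 1_{s_0\in C}+\sum_{(s,a)\text{ move}}y_{sa}\,p(s,a)(C)&&\text{for each node }C;\\
(ii)\quad& x^R\text{ is a circulation on }R\text{ of mass }z_R&&\text{for each stop }R;\\
(iii)\quad& \Big\|\sum_Rr\cdot x^R-w\Big\|_\infty\le\varepsilon/4 .
\end{aligned}
$$

A solution defines a memoryless strategy in the quotient, which chooses moves and stops in proportion to $y$ and $z$. This strategy visits only nodes with positive flow, and it terminates almost surely. Its flow equations therefore have a unique solution, so it ends with stop $R$ with probability $z_R$.

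**The explorer.** A solution also defines a second strategy in the quotient, its *explorer*. At a node where some move has positive $y$, the explorer always moves, in proportion to $y$. At the other nodes that it visits, it stops. Let $h_C$ be the probability that the explorer visits $C$. These numbers are computed by solving linear equations. We call the solution *scattered* if

$$\sum_{C\text{ free}}h_C\,z(C)\le3\delta .$$

The pair $(\mathcal H,w)$ is *valid* if some plan has heavy family $\mathcal H$, satisfies (2), and has value within $\varepsilon/4$ of $w$ in every coordinate.

**Lemma 3.** *In time polynomial in $|G|$, $|\mathcal R|$, $1/\varepsilon$ and the encoding of $w$, one can either find a scattered solution of $(i)$–$(iii)$ or conclude that $(\mathcal H,w)$ is not valid.*

*Proof.* Repeat the following steps.

1. Minimize $\sum_{C\text{ free}}z(C)^2$ subject to $(i)$–$(iii)$ and the cuts added so far. This is a convex quadratic program, solvable exactly in polynomial time [16]. If it is infeasible, report that the pair is not valid.
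2. If the solution is scattered, return it.
3. Otherwise round each $h_C$ down to a multiple $\hat h_C$ of $\delta$, and add the cut $\sum_{C\text{ free}}\hat h_C\,z(C)\le\delta$.

*Running time.* Let $\zeta$ and $\zeta'$ be the vectors $(z(C))_{C\text{ free}}$ of two consecutive solutions. Their entries sum to at most 1. We have $\hat h\cdot\zeta>2\delta$ and $\hat h\cdot\zeta'\le\delta$, so $\|\zeta'-\zeta\|_2^2\ge\delta^2/n$. The vector $\zeta$ has least norm in a convex set containing $\zeta'$. Hence

$$\|\zeta'\|_2^2\ge\|\zeta\|_2^2+\|\zeta'-\zeta\|_2^2\ge\|\zeta\|_2^2+\delta^2/n .$$

So there are $O(n/\delta^2)$ rounds. The rounding in step 3 keeps all coefficients short.

*Correctness.* Suppose that a plan $(\mathcal F,z,b)$ shows that $(\mathcal H,w)$ is valid. All its members are stops, and we give the other stops mass 0. Take a strategy achieving $z$, and let $y_{sa}$ be the expected number of uses of the move $(s,a)$ before $\bigcup\mathcal F$ is reached. These numbers are finite. Almost surely, each arrival at a node, initially or by a move, is followed either by one move from it or by entering a member of $\mathcal F$ in it. This gives $(i)$. Circulations with $r\cdot x^R=z_Rb_R$ give $(ii)$ and $(iii)$.

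This solution also satisfies every cut. Indeed, any explorer can be simulated by a strategy $\pi$ in $G$. On arriving at a free node, $\pi$ first visits all its states without leaving it, and then walks to the move chosen by the explorer, if there is one. So each light member $R\subseteq C$ is visited before $\bigcup\mathcal H$ with probability at least $h_C$. By (2), $\sum_{C\text{ free}}\hat h_Cz(C)\le\delta$. Thus the program never becomes infeasible. ∎

### 4.2 Rounding to a memoryless strategy

**Lemma 4.** *From a scattered solution one can compute, in time polynomial in its encoding, $|G|$ and $1/\varepsilon$, a strategy $\sigma'\in\Sigma^M(\mathcal R)$ with $\|Val^{\sigma'}-w\|_\infty\le7\varepsilon/8$.*

*Proof.* For each stop with $z_R>0$, fix $b_R=r\cdot x^R/z_R\in B_R$, and let $v_0=\sum_Rz_Rb_R$.

Consider the quotient strategy defined by the solution. At each free node it randomizes among some *options*. An option is either a stop or "go", which draws a move in proportion to $y$. We process the free nodes with $z(C)>0$ one at a time, and commit each to one of its options of positive probability.

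From now on $z$ denotes the distribution of the final stop under the current strategy, and $v=\sum_Rz_Rb_R$. The numbers $h_C$ and the vectors $b_R$ remain fixed. Put

$$\Psi=\varphi(v-v_0)+2\kappa\sum_{C\text{ free, not yet processed}}h_C\,z(C).$$

Initially $\Psi\le6\kappa\delta=\varepsilon^2/8$. We show that each node has an option that does not increase $\Psi$.

Let $C$ be the next node, and let $h$ be the probability that the current strategy visits it. The current strategy differs from the explorer only by sometimes stopping earlier, so $h\le h_C$.

Let $\theta_o$ be the probability of option $o$ at $C$. Let $\beta<1$ be the probability of returning to $C$ after "go", with $\beta=0$ if $\theta_{\rm go}=0$. Define

$$\alpha_R=\frac{\theta_R}{1-\theta_{\rm go}\beta}\quad\text{for the stops }R,\qquad
\alpha_{\rm go}=\frac{\theta_{\rm go}(1-\beta)}{1-\theta_{\rm go}\beta}.$$

These numbers sum to 1. They are the probabilities of the options at the last visit to $C$, given that $C$ is visited.

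Let $z^o$ and $v^o$ be the distribution and value obtained by committing $C$ to option $o$. Conditioning on the last visit gives $z=\sum_o\alpha_oz^o$. Moreover,

$$v^o-v=h\,(u_o-\bar u),\qquad \bar u=\sum_o\alpha_ou_o,$$

where $u_o\in[0,1]^k$ is the value from $C$ after this commitment.

Put $\alpha=1-\alpha_{\rm go}$, so that $z(C)=h\alpha$. We have $\|u_o-\bar u\|_\infty\le1$ for a stop, and $\|u_{\rm go}-\bar u\|_\infty\le\alpha$. In (1) the linear terms average to zero, and hence

$$\sum_o\alpha_o\,\varphi(v^o-v_0)\le\varphi(v-v_0)+\kappa h^2(\alpha+\alpha^2)\le\varphi(v-v_0)+2\kappa\,h_C\,z(C).$$

The last term is exactly the one removed from $\Psi$ when $C$ is processed. The other terms of $\Psi$ are linear in $z$, so they are unchanged on average. Thus some option does not increase $\Psi$.

The algorithm evaluates $\Psi$ for each option within $\varepsilon^2/(16n)$ and takes the best. Each evaluation solves linear equations of polynomial size, since every node uses its original distribution or a single option. At the end $\Psi\le\varepsilon^2/4$, so $\|v-v_0\|_\infty\le\varepsilon/2$.

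It remains to return to $G$. Let $\mathcal F'$ consist of $\mathcal H$ and the stops to which nodes were committed. Each node contains at most one member of $\mathcal F'$, and a node that contains one is never left. So the final quotient strategy can be simulated in $G$ by walking inside each node to the selected move or stop. This shows $z\in Z(\mathcal F')$.

Outside $\bigcup\mathcal F'$, use the memoryless strategy given by Theorem 1. Inside each member of positive mass, use Lemma 1 with $\eta=\varepsilon/8$. The resulting strategy $\sigma'$ is memoryless, and its reachable recurrent classes belong to $\mathcal F'\subseteq\mathcal R$. Finally,

$$\|Val^{\sigma'}-w\|_\infty\le\|Val^{\sigma'}-v\|_\infty+\|v-v_0\|_\infty+\|v_0-w\|_\infty\le\frac\varepsilon8+\frac\varepsilon2+\frac\varepsilon4 .\qquad∎$$

**Theorem 3.** *Given an MDP $G$ with rewards in $[0,1]^k$, a list $\mathcal R$ of end components and $\varepsilon\in(0,1)$, an $\varepsilon$-cover of $\Sigma^M(\mathcal R)$ can be computed in deterministic time $(|G|+|\mathcal R|)^{O(\varepsilon^{-3}\log2k)}$.*

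*Proof.* Let $m=\lceil32\varepsilon^{-2}\ln4k\rceil$, and let $W$ be the set of averages of $m$ reward vectors, with repetition. Every value vector is a convex combination of reward vectors. Sampling from this combination and applying Hoeffding's inequality, as in [2], shows that it is within $\varepsilon/8$ of some $w\in W$ in every coordinate.

For every $w\in W$ and every pairwise disjoint $\mathcal H\subseteq\mathcal R$ with $|\mathcal H|\le1/\gamma$, apply Lemma 3. Whenever a solution is found, output the strategy of Lemma 4. There are at most $|G|^m(|\mathcal R|+1)^{1/\gamma}$ pairs, which gives the running time.

Now let $\sigma\in\Sigma^M(\mathcal R)$. Choose $w\in W$ within $\varepsilon/8$ of $Val^\sigma$, and take $\mathcal H$ from Theorem 2. The pair $(\mathcal H,w)$ is valid, so the algorithm outputs a strategy $\sigma'$ for it. This strategy satisfies $\|Val^{\sigma'}-Val^\sigma\|_\infty\le7\varepsilon/8+\varepsilon/8$. ∎

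Call an end component $C$ *irreducible* if every pure memoryless strategy using the actions $A_C$ makes $C$ an irreducible chain. Call it a *birth-death process* if its states can be ordered so that these actions lead only to the current state and its neighbours. In both cases the actions that may leave $C$ are unrestricted.

**Corollary 1.** *For rewards in $[0,1]^k$, an $\varepsilon$-cover of all memoryless strategies can be computed in time $(|G|+N)^{O(\varepsilon^{-3}\log2k)}$. For fixed $k$ and $\varepsilon$ this is polynomial if each maximal end component has $O(\log|G|)$ states, is irreducible, or is a birth-death process.*

*Proof.* To list all end components, start from the maximal ones. For each listed $R$ and each $s\in R$, add the maximal end components inside $R\setminus\{s\}$. An end component properly contained in a listed one is contained in a smaller listed one. So all are found, in time polynomial in $|G|$ and $N$. Now apply Theorem 3.

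A maximal end component with $c$ states contains at most $2^c$ end components. If it is irreducible, it contains only itself. If it is a birth-death process, the end components in it are intervals, so there are at most $c^2$. ∎

For an arbitrary MDP and a constant $c$, Theorem 3 also applies to the strategies whose reachable recurrent classes have at most $c$ states. The case $c=1$ contains constrained optimal stopping.

**Corollary 2.** *Let $(X_t)$ be a finite Markov chain with a given initial state, and let $f:S\to[0,1]^k$, all data being rational. For a set $D\subseteq S$ that is hit almost surely, let $\tau_D$ be its hitting time. For fixed $k$ and $\varepsilon$, one can compute in polynomial time a list of such sets whose vectors $\mathbb E f(X_{\tau_D})$ approximate every vector of this form within $\varepsilon$ in every coordinate.*

*Proof.* Give each state $s$ two actions with reward $f(s)$: one stays, and the other follows the chain. Let $\mathcal R$ be the family of singletons. Staying exactly on $D$ is a strategy in $\Sigma^M(\mathcal R)$ with value $\mathbb Ef(X_{\tau_D})$.

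Conversely, for $\sigma\in\Sigma^M(\mathcal R)$, let $D$ be the set of absorbing states of $G_\sigma$. Outside $D$, the strategy only delays the chain. So $D$ is hit almost surely and $Val^\sigma=\mathbb Ef(X_{\tau_D})$. Apply Theorem 3. ∎

### 4.3 Realizability and lower bounds

The *$\varepsilon$-realizability problem* gives an MDP and a vector $w$, and asks us to distinguish two cases:

- some memoryless strategy has value at least $w$;
- no memoryless strategy has value at least $w-\varepsilon$.

An $\varepsilon$-approximate Pareto curve of the memoryless strategies solves this problem. So Corollary 1 is an upper bound for it, and the lower bounds below apply to Pareto curves too. We use ETH in the following form: 3-SAT formulas with $m$ clauses cannot be decided in time $2^{o(m)}$ [15].

**Theorem 4.** *For every fixed $\varepsilon<1/2$, the $\varepsilon$-realizability problem is NP-hard for deterministic MDPs with two objectives and rewards in $\{0,1\}$. In the negative instances, every memoryless strategy has value 0 in some coordinate. Under ETH, the problem cannot be solved in time $2^{o(n)}\mathrm{poly}(|G|)$, and hence not in time $N^{o(1)}\mathrm{poly}(|G|)$.*

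*Proof.* Given a digraph with $m$ vertices and distinct vertices $s_1,t_1,s_2,t_2$, it is NP-hard to decide whether there are vertex-disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$. The reduction from 3-SAT has linear size [12].

Fix an integer $M$ with $M/(2M+2)>\varepsilon$. Treat the edges as actions with reward $(0,0)$, and delete those leaving $t_1$ or $t_2$. Add a fresh path of $Mm$ edges from $t_1$ to $s_1$, each with reward $(1,0)$. Add a loop with reward $(0,1)$ at $t_2$, and loops with reward $(0,0)$ at any remaining dead ends. A new initial state has edges to $s_1$ and $s_2$. Put $w=(M/(2M+2),1/2)$.

If the disjoint paths exist, choose $s_1$ and $s_2$ with equal probability and follow the paths. The value is at least $w$.

Conversely, suppose that a memoryless strategy has two positive coordinates. Some recurrent class $R$ contains the fresh path, and hence an original path from $s_1$ to $t_1$. The strategy also reaches $t_2\notin R$ with positive probability. As $R$ is never left and contains $s_1$, it does so along a path from $s_2$ that avoids $R$. So the disjoint paths exist.

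The MDP has $O(m)$ states and $N\le2^n$, which gives the last claim. ∎

The zero coordinate excludes every multiplicative guarantee as well. With the upper bound of [6], Theorem 4 also shows that exact memoryless realizability is NP-complete.

**Rings.** A *ring* of length $\ell$ has states $c_i$, $(i,0)$ and $(i,1)$ for $1\le i\le\ell$. At $c_i$ the controller chooses $(i,0)$ or $(i,1)$. At $(i,a)$ it either continues to $c_{i+1}$, cyclically, or *exits* to a common absorbing state $\bot$. A ring contains $3^\ell$ end components.

Given a memoryless strategy, call a ring *closed* if it contains a recurrent class. We use three observations.

- A play that enters a ring that is not closed exits almost surely.
- The recurrent class of a closed ring contains every $c_i$ and at least one state of each pair. So there is a word $\xi\in\{0,1\}^\ell$ such that plays entering at $c_1$, or at any $(i,1-\xi_i)$, never exit. We fix one such word for each closed ring.
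- For every word $\xi$, some pure memoryless strategy closes the ring and exits from every $(i,\xi_i)$.

**Theorem 5.** *Assume ETH. The following hold for the $\varepsilon$-realizability problem, even when the maximal end components have $O(\log|G|)$ states, so that $N$ is polynomial in $|G|$.*

1. *For $k=2$, it cannot be solved in time $f(\varepsilon)\,|G|^{o(\varepsilon^{-1/3})}$ for any computable $f$.*
2. *There is a constant $\varepsilon>0$ for which it cannot be solved in time $|G|^{O((\log k)^{1-c})}$ for any $c>0$.*

*Proof.* (1) Under ETH, the existence of a $t$-clique in a graph with $m$ vertices cannot be decided in time $f(t)m^{o(t)}$ [7]. Assume that $2\le t\le m$ and that the graph has an edge. Assign to each vertex $u$ a word $E(u)$ of length $\ell=O(\log m)$, so that distinct words differ in at least $\ell/4$ positions. The greedy construction does this in polynomial time.

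Take $t$ rings of length $\ell$ with reward $(1,0)$, and give $\bot$ reward $(0,1)$. Add a test state for each pair $i<j$ of rings. Its actions are the ordered pairs $(u,v)$ of adjacent vertices. Such an action draws a uniform position $l$. With equal probability, it then enters ring $i$ at $(l,E(u)_l)$ or ring $j$ at $(l,E(v)_l)$.

The initial state leads to $c_1$ of each ring with probability $2/(2t+1)$. With the remaining probability $1/(2t+1)$ it leads to a uniformly chosen test state. Put

$$w=\Big(\frac{2t}{2t+1},\frac1{2t+1}\Big),\qquad \varepsilon=\frac1{8t^2(2t+1)}.$$

If $u_1,\dots,u_t$ form a clique, close ring $i$ with the word $E(u_i)$ and play $(u_i,u_j)$ at the tests. The value is $w$.

Conversely, let a memoryless strategy have value at least $w-\varepsilon$. The two coordinates sum to 1, so the exit probability is within $\varepsilon$ of $1/(2t+1)$. Hence every ring is closed; let $\xi^i$ be the word of ring $i$. From each test state, the probability of not exiting is at most $\varepsilon(2t+1)\binom t2<1/16$.

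So each test $i<j$ has an action $(u,v)$ such that $E(u)$ differs from $\xi^i$, and $E(v)$ differs from $\xi^j$, in fewer than $\ell/8$ positions. Each $\xi^i$ is this close to at most one codeword. The corresponding $t$ vertices are pairwise adjacent. As $\varepsilon=\Theta(t^{-3})$, the claim follows.

(2) By Dinur's PCP theorem [9] and the occurrence reduction of [18], there are constants $d$ and $\rho>0$ with the following property. A 3-SAT formula with $m_0$ clauses can be transformed in polynomial time into one with $m\le m_0\,\mathrm{polylog}(m_0)$ variables, each occurring in between 1 and $d$ clauses. Satisfiable formulas stay satisfiable. For unsatisfiable ones, every assignment violates at least a fraction $\rho$ of the new clauses.

Let $t=\lceil\sqrt m\rceil$. Take $t$ rings of length $t$, and give each variable its own position. Each clause has a state at which the controller chooses a literal and enters the ring state for the truth value satisfying it. The initial state leads to $c_1$ of each ring with probability $1/(2t)$, and to a uniformly chosen clause with probability $1/2$.

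For each set $I$ of rings, one objective pays 1 inside these rings and has target $|I|/(2t)$. One more objective pays 1 at $\bot$ and has target $1/2$. All other rewards are 0. Thus $k=2^t+1$ and $|G|=2^{\Theta(t)}$. A satisfying assignment achieves all targets.

Suppose that a memoryless strategy achieves the targets within $\varepsilon$. Let $I$ be the set of rings that are not closed. The objective of $I$ has value 0, so $|I|\le2\varepsilon t$. Plays that start directly in a ring therefore contribute at most $\varepsilon$ to the exit probability. Hence at least a fraction $1-4\varepsilon$ of the clause states have positive exit probability.

Each such clause is satisfied by the words of the closed rings, or has a variable in a ring of $I$. There are at least $m/3$ clauses, and at most $2\varepsilon t^2d\le8\varepsilon md$ are of the second kind. So some assignment violates at most a fraction $(4+24d)\varepsilon$ of the clauses. For $\varepsilon<\rho/(4+24d)$, the original formula is therefore satisfiable.

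An algorithm with the stated running time would thus decide 3-SAT in time $2^{O(t+t^{2-c})}=2^{o(m_0)}$. ∎

**Concluding remarks.** Memoryless Pareto curves are hard to approximate in general. For additive error and a fixed number of objectives, however, it is enough to search for a constant number of recurrent classes; convex programming and rounding find the rest. Three questions remain open: (a) whether Theorem 3 has a multiplicative version for arbitrary non-negative rewards; (b) where the best exponent lies between $\varepsilon^{-1/3}$ and $\varepsilon^{-3}$; and (c) whether the stopping problem of Corollary 2, to which Theorem 5 does not apply, can be solved in time $f(k,\varepsilon)$ times a fixed polynomial.
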